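# Simultaneous Mapping and Clustering from a Weak Pairwise Matcher under Gaussian Object Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for joint matching usually assume that pairwise maps are corrupted independently. Maps computed from noisy objects violate this assumption, and their errors can be perfectly cycle-consistent. We study collections of relabeled copies of unknown templates on $m$ points, with Gaussian noise of known variance. Maps come from a black-box matcher, which we may call on perturbed objects. Our assumptions on the matcher concern only its average behavior on one pair, at a noise variance larger by any fixed factor $1+\varepsilon$.

For arbitrary templates, suppose a fixed entrywise power of the matcher's centered confusion matrix is well conditioned. Then a spectral algorithm recovers all templates using polynomially many objects, calls and operations. For Gaussian random templates whose amplitude $s$ relative to the noise tends to zero at most polynomially fast, it suffices that the matcher gets $1+sm^{\gamma}$ points right on average, for any fixed $\gamma>0$. A random guess gets one point right. All clusters and intra-cluster maps are then recovered exactly with high probability. The exponent $\gamma$ cannot be zero: with $1+s$ correct points, recovery can be impossible from any number of objects.

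## 1. Introduction

Joint matching rests on the hope that a large collection can repair an unreliable pairwise algorithm. Bajaj et al. (2018) extended this idea to heterogeneous collections under the name *simultaneous mapping and clustering* (SMAC). They proved exact recovery when each input map is, independently of all others, either correct or uniformly random.

Their motivation, however, concerns maps that an actual algorithm computes from the objects. Such maps are dependent, because every map involving an object sees the same noise in that object. Independence is what makes errors average out, so the basic question remains: *how weak can a pairwise matcher be, if a large collection is to turn it into an exact one?*

We answer this question for Gaussian random templates of small, inverse-polynomially bounded amplitude $s$. Call the expected number of correctly matched points, minus one, the *advantage* of the matcher. The critical advantage is $s$, up to a factor $m^{o(1)}$. Above it, every matcher can be boosted to exact recovery in polynomial time, whatever the structure of its errors. At advantage $s$, there are instances where no estimator succeeds. For arbitrary templates, we show that a nondegenerate matcher reduces the joint problem to one with known templates.

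Both positive results measure the matcher at slightly higher noise than the data. Both also use the objects themselves and make additional matcher calls. The following example shows why we go beyond precomputed maps.

### 1.1. Motivating Example

Take one cluster of point clouds in $\mathbb R^d$, with a random template of amplitude $s\le1$ as in Section 3.1. Let $d$ be so large that optimal assignment $g$ on coordinates $2,\dots,d$ is correct for every pair with high probability. Let $h(S)$ cyclically shift the $\lfloor m/3\rfloor$ points of $S$ with the largest first coordinate. Consider the matcher
$$f(S,S')=h(S')^{-1}\circ g(S,S')\circ h(S).$$

Points moved by neither shift are matched correctly, and they make up at least a third of all points. Points moved by exactly one shift are matched incorrectly, and with high probability they also form a constant fraction. Yet every cycle composes to the identity. Any synchronization method that preserves consistent input therefore keeps all these errors.

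Perturbing an object exposes them, since it changes $h(S)$ and leaves the true correspondences fixed.

### 1.2. Approach Overview

Suppose we had several independent noisy copies of each object, all in the same labeling. Their shared content would be the template alone, and a spectral decomposition could extract it. We have only one copy, and perturbations of it share most of their noise. Our key lemma shows that suitably correlated perturbations, combined with a *signed weight*, imitate independent copies for all bounded product statistics. The noise variance grows only by the factor $1+\varepsilon$, and the weight is polynomial in the inverse accuracy.

Step I applies this lemma to the matcher's output and recovers the templates. Step II labels each object. It predicts the matcher's behavior on the object by using synthetic partners with known correspondences, and finds the template point that agrees with the prediction.

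### 1.3. Related Works

Spectral and convex synchronization are well understood under independent edge noise (Pachauri et al., 2013; Chen et al., 2014; Ling, 2022; Nguyen & Zhang, 2025). Versions with clusters appear in Bajaj et al. (2018) and Fan & Zhao (2024). Deterministic guarantees (Huang & Guibas, 2013; Lerman & Shi, 2022) allow dependent errors but limit the amount of corruption. Our matcher may be wrong on all but about one point per map.

Noise in the objects is studied in multi-graph alignment (Josephs et al., 2021; Ameen & Hajek, 2024; Vassaux & Massoulié, 2025; Even & Ganassali, 2025) and in orbit recovery (Bandeira et al., 2023). These works analyze particular estimators or prove lower bounds. Our results are reductions valid for every matcher that meets the hypotheses, in the spirit of boosting (Schapire, 1990).

Several ingredients are borrowed:

- Adding noise and extrapolating goes back to Cook & Stefanski (1994). Related signed inversions appear in Moitra & Saks (2013) and Temme et al. (2017).
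- Gaussian data fission (Leiner et al., 2021) produces exactly independent copies, but at a multiple of the noise variance, where the matcher may fail.
- Our extrapolating polynomial adapts a construction of Kahn et al. (1996).
- Whitening and diagonalizing multi-view moments is standard (Anandkumar et al., 2012).
- Lemma B.3 uses a gradient bound of the kind underlying randomized smoothing (Cohen et al., 2019).

### 1.4. Mathematical Notation

Objects lie in a subspace $V\subseteq\mathbb R^{m\times m\times d}$ invariant under relabeling, where $(\pi S)_{\pi x,\pi y,l}=S_{x,y,l}$. This covers weighted graphs, point features stored on the diagonal, and combinations of both. The $l$-th $m\times m$ slice of $S$ is $S^{(l)}$.

The letters $Z,Z',Z_i$ denote independent standard Gaussians on $V$. We write $K^{\circ t}$ for an entrywise power, $\sigma_{\min}$ for the least singular value, and $|P|_1$ for the sum of the absolute coefficients of a polynomial. Running times count real arithmetic operations, Gaussian samples and matcher calls.

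## 2. Algorithm

We observe independent objects
$$S_i=\pi_i(T_{c_i}+Z_i),\qquad 1\le i\le n. \tag{1}$$
The templates $T_1,\dots,T_k\in V$ and their number are unknown. The permutations $\pi_i$ are uniform, and $c_i=c$ with probability $w_c\ge w$. The true map between two objects in one cluster is $\pi_j\pi_i^{-1}$. A *label* is a pair $\alpha=(c,x)$ consisting of a cluster and a point of its template.

A *matcher* $f$ is a measurable, possibly randomized map from $V\times V$ to permutations of $[m]$. In each call we relabel both inputs at random and undo this on the output. We may therefore assume *equivariance*: $f(\pi X,\pi'Y)$ has the law of $\pi'f(X,Y)\pi^{-1}$.

Fix $\varepsilon\in(0,1]$ and put $\tau^2=1+\varepsilon$.

> **Algorithm 1.** Mapping and clustering from a weak matcher
>
> **Input:** Objects $S_1,\dots,S_n$, a matcher $f$, and the numerical parameters of Section 3.2.
>
> **Output:** Templates, clusters and intra-cluster maps.
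>
> 1. **Step I.** Recover the templates.
>    - Draw a signed weight and $2t+1$ views of each non-pivot object.
>    - Match the views to the pivots and form the data matrices (2).
>    - Whiten, diagonalize, and read off the templates by (3).
> 2. **Step II.** Label every point by (5), and compose the labelings.

### 2.1. Step I: Recover the templates

Turn the first $n_0$ objects into *pivots* $Y_j=S_j+\sqrt\varepsilon Z'_j$. For an object $X$, stack its centered maps to the pivots in a matrix $F(X)\in\mathbb R^{n_0m\times m}$:
$$F(X)_{(j,y),x}=\mathbf 1\{f(X,Y_j)(x)=y\}-1/m.$$
Draw one vector $\mathbf g$ uniformly from $\frac1{n_0m}[-1,1]^{n_0m}$.

Let $L=2t+1$. For each remaining object, the sampler of Lemma B.2 gives a weight $W$ and views $X_1,\dots,X_L$. Let column $x$ of $U$ be the tensor product of the $x$-th columns of $F(X_1),\dots,F(X_t)$. Define $U'$ likewise from $X_{t+1},\dots,X_{2t}$. Put $D=2I+\operatorname{diag}(\mathbf g^TF(X_L))$, and form
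$$\widehat\Gamma[\Xi]=\text{average over objects of } W\,U\,\Xi\,U'^T,\qquad \Xi\in\{I,\ \mathbf{11}^T,\ D,\ X_L^{(1)},\dots,X_L^{(d)}\}. \tag{2}$$
We symmetrize $\widehat\Gamma[I]$ and $\widehat\Gamma[D]$.

Set $\nu=w\lambda^2/4$, with $\lambda$ as in Theorem 3.1. The number of eigenvalues of $\widehat\Gamma[I]$ above $\nu/2$ is our estimate of $km$. Let $\widehat Q$ be the inverse square root on their eigenspace and zero on its complement. Write $H[\Xi]=\widehat Q\,\widehat\Gamma[\Xi]\,\widehat Q$.

The leading $km$ eigenvectors $\mathbf u_\alpha$ of $H[D]$ represent the labels. Round $\mathbf u_\alpha^TH[\mathbf{11}^T]\mathbf u_\beta$ to the nearest integer $e_{\alpha\beta}$, and put $\alpha,\beta$ in the same cluster when $e_{\alpha\beta}\ne0$. Within a cluster, set
$$\widehat T^{(l)}_{\alpha\beta}=e_{\alpha\beta}\,\mathbf u_\alpha^TH[X_L^{(l)}]\mathbf u_\beta, \tag{3}$$
and project the result onto $V$.

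### 2.2. Step II: Recover the clusters and maps

This step is for random templates of amplitude $s$. Put $\sigma^2=s^2+\tau^2$ and $\rho=s^2/\sigma^2$. For each object $S$, draw $N=\lceil m^{8B}\rceil$ *probes*, with $B$ as in Theorem 3.2:
$$X=S/2+\sqrt{\sigma^2-(1+s^2)/4}\;Z.$$
For each probe, define the predicted and observed rates
$$
\begin{aligned}
p_X(y,y')&=\tfrac1m+\Pr\big[f\big(X,\ \rho X+\sigma\sqrt{1-\rho^2}\,Z'\big)(y)=y'\big],\\
r_X(y,(c,z))&=\tfrac1m+\Pr\big[f\big(X,\ 2T_c+\sqrt{\sigma^2-4s^2}\,Z'\big)(y)=z\big].
\end{aligned}\tag{4}
$$
The probabilities are over $Z'$ and the matcher. We estimate both by repeated calls, using $\widehat T_c$ in place of $T_c$. Point $y$ receives the label
$$\arg\max_{\alpha}\ \min_{\text{probes }X}\ \frac{\widehat r_X(y,\alpha)}{\widehat p_X(y,y)}. \tag{5}$$
The labels determine the clusters, and points with equal labels are matched.

## 3. Analysis

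We first define the two quantities through which the matcher enters, and then state the recovery guarantees. All proofs are in the supplemental material.

### 3.1. Model for Analysis

**Arbitrary templates.** The *centered confusion matrix* $K\in\mathbb R^{km\times km}$ is
$$K_{(c,x),(c',y)}=\Pr\big[f(T_c+\tau Z,\ T_{c'}+\tau Z')(x)=y\big]-1/m.$$

**Random templates.** Here the $T_c$ are independent $N(0,s^2I_V)$, and the *advantage* is
$$\operatorname{adv}(f)=\mathbb E\,\#\{x: f(T_1+\tau Z,\ T_1+\tau Z')(x)=x\}-1.$$
The expectation includes the template. In this model we assume nothing about the matcher's behavior on pairs from different clusters.

### 3.2. Map and Cluster Recovery

**Theorem 3.1 (Template Recovery).** *Fix $\varepsilon\in(0,1]$ and an integer $t\ge1$. Let the templates be arbitrary, with entries bounded in absolute value by $R\ge1$. Suppose that*
$$\sigma_{\min}(K^{\circ t})\ge\lambda,\qquad 0<\lambda\le1.$$
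*For every $\delta\in(0,1/2)$, a number of objects polynomial in $m,d,R,1/w,1/\lambda,1/\delta$ suffices for the following. With probability at least $1-\delta$, Step I finds $k$ and recovers every template within Frobenius error $\delta$, up to reordering the templates and relabeling each one. Its running time is polynomial in the same parameters.*

**Remark 1.** Suppose a matcher returns the true map with probability $p$ within clusters and $q<p$ across clusters, and a uniform permutation otherwise. Then
$$K=((p-q)I+q\mathbf{11}^T)\otimes(I-\mathbf{11}^T/m),$$
so $\sigma_{\min}(K^{\circ2})\ge(p^2-q^2)(1-2/m)$. For $m\ge3$, the condition $p>q$ of Bajaj et al. (2018) is thus a special case of ours. In that case their algorithm needs far fewer objects.

**Remark 2.** Suppose all other objects were correctly labeled and voted on the label of a point $x$ of $S$, at noise level $\tau$. The limiting share of cluster $c$'s votes for $y$ would be
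$$\Pr[f(S+\sqrt\varepsilon Z,\ T_c+\tau Z')(x)=y\mid S].$$
Replacing $T_c$ by $\widehat T_c$ changes this by at most $\delta$, by the total variation bound for shifted Gaussians. Hence Step I reproduces the supervised vote without any labels. Exact maps need a further assumption, since two points of an arbitrary template may be too similar to distinguish in one noisy copy.

**Theorem 3.2 (Exact Cluster and Map Recovery).** *Fix $\gamma,\varepsilon\in(0,1]$ and $B\ge A\ge1$. Consider random templates with $d,1/w,1/s\le m^A$ and $s\le\gamma/(600\sqrt B)$. Suppose that*
$$\operatorname{adv}(f)\ge s\,m^{\gamma}. \tag{6}$$
*There is $C=C(\gamma,\varepsilon,A)$ such that, for large $m$ and $n\ge m^C$, Algorithm 1 runs in polynomial time and has these properties:*

1. *Step I recovers all templates within error $m^{-A-3}$, except with probability $1/m$.*
2. *For each object, the probability that Step I succeeds but some point of the object is mislabeled is at most $m^{-B}$.*

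*In particular, if $s\to0$ and $n\ge m^C$ is polynomial in $m$, then taking $B$ large recovers all clusters and all intra-cluster maps exactly with probability $1-o(1)$.*

**Remark 3.** For $s=1/m$, it suffices to get $1+m^{-0.9}$ points right on average. The matcher may perform well only on rare inputs, and its errors may be consistent, as in Section 1.1.

## 4. Limits of Weak Matchers

Condition (6) cannot be weakened to $\gamma=0$, and a large collection is needed.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. Let $m$ be even, $k=1$, $n\ge2$, $0<s\le1$ and $s^2\le\zeta\le c_0$. For random point clouds in some dimension $d=O(\zeta^2/s^4)$, a polynomial-time matcher has advantage at least $\zeta$. Nevertheless, if*
$$\zeta^2\min\{n,s^{-2}\}\le c_0\log m,$$
*then every estimator based on the $n$ objects gets half of the map from $S_1$ to $S_2$ right with probability only $o(1)$.*

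Taking $\zeta=s\le c_0$ shows that advantage $s$ can be insufficient for every $n$. At advantage $\zeta$, order $\zeta^{-2}\log m$ objects can be necessary.

Bajaj et al. (2018) observed that cycles across clusters tend to be inconsistent, and attributed this to optimization landscapes. For the following 3-cycles, the effect holds for every matcher.

**Proposition 4.2.** *In the random-template model, let $S,S'$ belong to one cluster and $S''$ to another. The expected fraction of points that $f(S,S')$ maps correctly and that return to themselves along $S\to S'\to S''\to S$ is at most $m^{-1/(1+2s^2)}$.*

## 5. Conclusions

Under Gaussian object noise, a collection can repair a weak matcher without any assumption of independent errors. For random templates of small, inverse-polynomially bounded amplitude, the critical advantage equals that amplitude up to a factor $m^{o(1)}$.

Our polynomials have large degree, and we make no claim of practical efficiency. We do not know whether the margin $\varepsilon$ can be removed, or whether $m^\gamma$ can be replaced by a polylogarithmic factor.

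---

# Supplemental Material

## A. Organization of the Supplemental Material

Section B states and proves three lemmas. Section C proves the recovery theorems, and Section D proves the results of Section 4.

For independent standard Gaussian vectors $G,G'$, let
$$\mathcal N_z\phi(G)=\mathbb E\big[\phi(zG+\sqrt{1-z^2}\,G')\mid G\big].$$
This operator is a contraction in the supremum norm, and it multiplies Hermite polynomials of degree $h$ by $z^h$. We use four standard inequalities.

- **Gaussian concentration** (Boucheron et al., 2013). If $\phi$ is $\Lambda$-Lipschitz, then $\mathbb Ee^{u(\phi-\mathbb E\phi)}\le e^{u^2\Lambda^2/2}$ for all real $u$.
- **Hypercontractivity** (Nelson, 1973). For $z\in[0,1]$, we have $\mathbb E[\psi\,\mathcal N_z\phi]\le\|\psi\|_{1+z}\|\phi\|_{1+z}$.
- **Reverse hypercontractivity** (Borell, 1982, with exponents $1/2$ and $-1$). For $0\le z\le1/2$ and any event $E$, we have $\mathbb E[1/\mathcal N_z\mathbf 1_E]\le\Pr(E)^{-2}$.
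- **Matrix functions** (Bhatia, 1997). For symmetric matrices, $\|\psi(M)-\psi(M')\|_F\le\operatorname{Lip}(\psi)\|M-M'\|_F$.

## B. Tools for Object Noise

### B.1. Key Lemmas

**Lemma B.1 (Extrapolation).** *For each $\eta\in(0,1)$ there is a constant $C$ with the following property. For every $\delta\in(0,1/2)$, one can construct $\theta\in(0,1)$ and a real polynomial $P$ of degree at most $C\log(1/\delta)$ such that*
$$P(1)=1,\qquad |P(\theta^h)|\le\delta\quad(h=1,2,\dots),\qquad \theta^{\deg P}\ge1-\eta,\qquad |P|_1\le\delta^{-C}.$$

**Lemma B.2 (Signed Views).** *Fix $\varepsilon\in(0,1]$ and $L\ge2$. For every $\delta\in(0,1/2)$, there is an efficient sampler that takes $S=T+Z$, does not know $T$, and returns $W,X_1,\dots,X_L$ such that:*

1. *$|W|\le\delta^{-C(\varepsilon,L)}$, and given $W$ each $X_l$ has the law of $T+\tau Z$.*
2. *Whenever $|\phi_l|\le1$ for $l<L$,*
$$\Big|\mathbb E\Big[W\prod_{l=1}^L\phi_l(X_l)\Big]-\prod_{l=1}^L\mathbb E\phi_l(T+\tau Z)\Big|\le\delta\,\|\phi_L(T+\tau Z)\|_2.$$

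**Lemma B.3 (Stability of Rates).** *Let $\phi$ take values in $[0,1]$. Let $m\ge2$, $s\le1/4$ and $0\le a\le3s$, and put $g(G)=1/m+\mathbb E[\phi(aG+G')\mid G]$. For every $b\ge1$,*
$$\Pr\big[\,|\log(g/\mathbb Eg)|>13\sqrt b\,s\log m\,\big]\le2m^{-b}.$$

### B.2. Proof of Lemma B.1

Choose an integer $a$ with $2/\sqrt a\le\eta$ and $\exp(a^{1/4})\ge8ea^{3/2}$. Set
$$\beta=a^{-3/2},\qquad H=\lceil\log_2(1/\delta)\rceil,\qquad J=aH,\qquad\theta=e^{-\beta/H}.$$
With $\mathcal C_J$ the Chebyshev polynomial of degree $J$, define
$$P(x)=\frac{\mathcal C_J(2e^\beta x-1)}{\mathcal C_J(2e^\beta-1)}\prod_{h=1}^H\frac{x-\theta^h}{1-\theta^h}.$$
Then $P(1)=1$ and $P(\theta^h)=0$ for $1\le h\le H$. Moreover, $\theta^{\deg P}=e^{-\beta(a+1)}\ge1-\eta$.

The denominators satisfy
$$\prod_{h=1}^H(1-\theta^h)\ge\prod_{h=1}^H\frac{\beta h}{2H}\ge\Big(\frac\beta{2e}\Big)^H,\qquad \mathcal C_J(2e^\beta-1)\ge\tfrac12(1+2\sqrt\beta)^J\ge\tfrac12e^{a^{1/4}H}.$$
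For $h>H$ we have $\theta^h\in[0,e^{-\beta}]$, where each factor in the numerator has absolute value at most one. Hence
$$|P(\theta^h)|\le2e^{-a^{1/4}H}(2ea^{3/2})^H\le2\cdot4^{-H}\le\delta.$$

All roots of $P$ are positive, so its coefficients alternate in sign. Therefore $|P|_1=|P(-1)|\le13^J(4e/\beta)^H\le\delta^{-C}$. ∎

### B.3. Proof of Lemma B.2

**Correlations that we can simulate.** For $\mathbf z\in[1-\varepsilon/L,1]^L$, put
$$\Sigma(\mathbf z)=\tau^2\big(\mathbf z\mathbf z^T+\operatorname{diag}(1-z_l^2)\big)-\mathbf{11}^T.$$
This matrix is positive semidefinite. To see this, fix $\mathbf v$ and write $a=\sum_l v_l$ and $b=\sum_l(1-z_l)v_l$. Minimizing over $a$ gives $\tau^2(a-b)^2-a^2\ge-\tau^2b^2/\varepsilon$. Cauchy–Schwarz gives
$$b^2\le\varepsilon\sum_l(1-z_l)v_l^2\le\varepsilon\sum_l(1-z_l^2)v_l^2.$$
Together these show that $\mathbf v^T\Sigma(\mathbf z)\mathbf v\ge0$.

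Draw centered Gaussians $(\xi_l)$ with covariance $\Sigma(\mathbf z)\otimes I_V$, and set $X_l=S+\xi_l$. Comparing covariances, $(X_l)$ has the joint law of
$$\Big(T+\tau\big(z_lG+\sqrt{1-z_l^2}\,G_l\big)\Big)_{l\le L},$$
where $G,G_1,\dots,G_L$ are independent standard Gaussians. Writing $\psi_l(G)=\phi_l(T+\tau G)$, we obtain
$$\mathbb E\Big[\prod_l\phi_l(X_l)\,\Big|\,\mathbf z\Big]=\mathbb E\prod_l\mathcal N_{z_l}\psi_l(G). \tag{7}$$

**The signed weight.** For $l=1,\dots,L$ in turn, obtain $(\theta_l,P_l)$ from Lemma B.1 with $\eta=\varepsilon/L$ and accuracy
$$\delta_l=\frac{\delta}{L\prod_{i<l}|P_i|_1}.$$
Independently for each $l$, select a monomial $x^j$ of $P_l$ with probability proportional to its absolute coefficient, and set $z_l=\theta_l^j$. Let $W$ be $\prod_l|P_l|_1$ times the product of the signs of the selected coefficients. Induction on $l$ gives $|W|\le\delta^{-C(\varepsilon,L)}$, and the first claim follows.

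By (7),
$$\mathbb E\Big[W\prod_l\phi_l(X_l)\Big]=\mathbb E\prod_l\chi_l(G),\qquad \chi_l=P_l(\mathcal N_{\theta_l})\psi_l.$$
The Hermite expansion gives $\|\chi_l-\mathbb E\psi_l\|_2\le\delta_l\|\psi_l\|_2$. For $l<L$ we also have $\|\chi_l\|_\infty\le|P_l|_1$.

Replace $\chi_l$ by the constant $\mathbb E\psi_l$ in the order $l=L,\dots,1$. The replacement at index $l$ changes the expectation by at most
$$\delta_l\,\|\psi_L\|_2\prod_{i<l}|P_i|_1=\frac{\delta}{L}\|\psi_L\|_2.$$
Summing over $l$ proves the second claim. ∎

### B.4. Proof of Lemma B.3

Let $\psi=(\phi+1/m)/2$, which takes values in $[1/(2m),1]$. For fixed $G$, let $\mu$ be the law of $G'$ reweighted by $\psi(aG+G')$. Its density with respect to the standard Gaussian is at most $2m$. Differentiating the Gaussian density gives $\nabla\log g=a\,\mathbb E_\mu G'$.

For a unit vector $\mathbf e$ and $u>0$, Jensen's inequality gives
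$$u\,\mathbb E_\mu\langle\mathbf e,G'\rangle\le\log\mathbb E_\mu e^{u\langle\mathbf e,G'\rangle}\le\log(2m)+u^2/2.$$
Thus $\|\mathbb E_\mu G'\|\le\sqrt{2\log(2m)}$, and $\log g$ is $\Lambda$-Lipschitz with $\Lambda=6s\sqrt{\log m}$.

Gaussian concentration now gives $0\le\log\mathbb Eg-\mathbb E\log g\le\Lambda^2/2$. It also gives $|\log g-\mathbb E\log g|\le\Lambda\sqrt{2b\log m}$, except with probability $2m^{-b}$. The two bounds sum to at most $13\sqrt b\,s\log m$. ∎

## C. Proofs of the Recovery Conditions

### C.1. Proof of Theorem 3.1

Here "polynomial" refers to the parameters in the theorem, with degree depending on $\varepsilon$ and $t$. Note that $k\le1/w$.

**The pivots separate the labels.** Given the pivots, let $\boldsymbol\mu_{(c,x)}$ be the mean of column $x$ of $F(T_c+\tau Z)$. Let $\Phi$ be the matrix with columns $\boldsymbol\mu_\alpha^{\otimes t}$.

For $\beta=(c',y)$, let $\mathbf a_\beta$ be the uniform probability vector on the coordinates $(j,\pi_jy)$ with $j\le n_0$ and $c_j=c'$. Put $\widetilde K_{\alpha\beta}=\langle\boldsymbol\mu_\alpha,\mathbf a_\beta\rangle$. Given the clusters of the pivots, this is an average of independent variables in $[-1,1]$ with mean $K_{\alpha\beta}$.

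By Chernoff's and Hoeffding's inequalities, a polynomial $n_0$ ensures the following with probability at least $1-\delta/3$. Every cluster has at least $wn_0/2$ pivots, and
$$\max_{\alpha,\beta}|\widetilde K_{\alpha\beta}-K_{\alpha\beta}|\le\frac{\lambda}{2tkm}.$$
We condition on such pivots. Then $\sigma_{\min}(\widetilde K^{\circ t})\ge\lambda/2$.

The vectors $\mathbf a_\beta^{\otimes t}$ are orthogonal and have norm at most one. Their inner products with the columns of $\Phi$ form $\widetilde K^{\circ t}$. Hence
$$\sigma_{\min}(\Phi)\ge\lambda/2. \tag{8}$$

Distinct rows of $\widetilde K^{\circ t}$ are at distance at least $\lambda/\sqrt2$. Since $x\mapsto x^t$ is $t$-Lipschitz on $[-1,1]$, it follows that
$$\|\boldsymbol\mu_\alpha-\boldsymbol\mu_\beta\|_\infty\ge\frac{\lambda}{t\sqrt{2km}}\qquad(\alpha\ne\beta).$$
Put $d_\alpha=2+\langle\mathbf g,\boldsymbol\mu_\alpha\rangle\in[1,3]$. For each pair of labels, condition on all coordinates of $\mathbf g$ except one attaining this supremum norm. A union bound shows that, with probability at least $1-\delta/3$, the numbers $d_\alpha$ are pairwise separated by
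$$\omega=\frac{\delta\lambda}{3tn_0m(km)^3}.$$

**The data matrices concentrate.** Let $\Psi$ be $\Phi$ with column $(c,x)$ multiplied by $\sqrt{w_c}$, and define $\Gamma[\Xi]=\Psi\,\overline\Xi\,\Psi^T$. For the four kinds of $\Xi$ in (2), the matrix $\overline\Xi$ is respectively
$$I,\qquad\bigoplus_c\mathbf{11}^T,\qquad\operatorname{diag}(d_\alpha),\qquad\bigoplus_cT_c^{(l)}.$$

Each entry of $U\Xi U'^T$ is a sum of at most $m^2$ products with one factor per view. The first $2t$ factors are bounded by one, and the last has $L^2$ norm at most $R+3$. Calls use independent randomness, so we may average each factor over its own calls.

Apply Lemma B.2 with $T=\pi_iT_{c_i}$ and accuracy $\delta'$. By equivariance, summing over points removes $\pi_i$. Each entry of $\mathbb E\widehat\Gamma[\Xi]-\Gamma[\Xi]$ is therefore at most $m^2(R+3)\delta'$ in absolute value. Each object's contribution to an entry has second moment at most $m^4(R+3)^2\delta'^{-2C}$.

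The matrices have polynomial dimension $(n_0m)^t$. Given an inverse-polynomial tolerance $\xi$, first choose an inverse-polynomial $\delta'$, and then a polynomial $n$. Chebyshev's inequality gives
$$\max_\Xi\|\widehat\Gamma[\Xi]-\Gamma[\Xi]\|_F\le\xi$$
with probability at least $1-\delta/3$.

**The decomposition recovers the templates.** By (8), $\Gamma[I]=\Psi\Psi^T$ has rank $km$, and its nonzero eigenvalues are at least $\nu$. Let $Q$ be its inverse square root on its range. Then $O=Q\Psi$ has orthonormal columns $\mathbf o_\alpha$, and
$$Q\,\Gamma[\Xi]\,Q=O\,\overline\Xi\,O^T.$$

For $\xi<\nu/4$, Weyl's inequality shows that the algorithm finds the correct rank. Let $\psi$ equal zero below $\nu/4$, equal $x^{-1/2}$ above $\nu/2$, and be linear in between. Then $Q=\psi(\Gamma[I])$ and $\widehat Q=\psi(\widehat\Gamma[I])$, so $\|\widehat Q-Q\|_F=O(\nu^{-3/2}\xi)$. Each $H[\Xi]$ is thus within a polynomial multiple of $\xi$ of $O\overline\Xi O^T$.

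The nonzero eigenvalues of $O\operatorname{diag}(d_\alpha)O^T$ are at least one and are separated by $\omega$. By the Davis–Kahan theorem, after reordering, $\mathbf u_\alpha$ is within a polynomial multiple of $\xi$ of $\kappa_\alpha\mathbf o_\alpha$ for some sign $\kappa_\alpha$.

For small enough $\xi$, the integer $e_{\alpha\beta}$ therefore equals $\kappa_\alpha\kappa_\beta$ within a cluster and zero across clusters. The signs cancel in (3), and an inverse-polynomial $\xi$ makes each template error at most $\delta$. Projection onto $V$ does not increase this error. ∎

### C.2. Proof of Theorem 3.2

Put $\zeta=sm^\gamma$ and $\zeta_1=\operatorname{adv}(f)\ge\zeta$. Let
$$\Delta=50\sqrt B\,s\log m\le\frac{\gamma}{12}\log m.$$
Since $e^u-1\le ue^u$, for large $m$ we have
$$e^\Delta-1\le\zeta m^{-5\gamma/6},\qquad e^{6\Delta}\le1+\zeta/4. \tag{9}$$
We use Lemma B.3 with $b=13B$. Any rate covered by that lemma is within a factor $e^\Delta$ of its mean, except with probability $2m^{-13B}$.

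**Step I succeeds.** Regard $mK_{\alpha\beta}+2$ as a function of the templates. By equivariance, its mean is
$$
\begin{cases}
2+\zeta_1&\text{if }\alpha=\beta,\\
2-\zeta_1/(m-1)&\text{if }\alpha\ne\beta\text{ lie in one cluster},\\
2&\text{otherwise.}
\end{cases}
$$
Lemma B.3 applies to each entry, after scaling by $m$. Across clusters it applies with $a=s/\tau$. Within a cluster, the difference of the two inputs is independent of their sum and of the template, so we average it out. The normalized sum is $\sqrt2T_c+\tau Z$, which gives $a=\sqrt2s/\tau$.

There are at most $m^{4B}$ entries. By (9), except with probability $2m^{-9B}$,
$$mK_{\alpha\alpha}\ge\tfrac12\zeta_1m^{-\gamma/12},\qquad m|K_{\alpha\beta}|\le4\zeta_1m^{-5\gamma/6}\quad(\alpha\ne\beta).$$
Every diagonal entry is then at least $m^{-A-1}$. It also exceeds every off-diagonal entry in absolute value by a factor of at least $m^{\gamma/2}$.

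Take $t=\lceil2(A+2)/\gamma\rceil$. Since $km\le m^{A+1}$, the off-diagonal part of $K^{\circ t}$ has norm at most half its least diagonal entry. Thus
$$\sigma_{\min}(K^{\circ t})\ge\tfrac12m^{-(A+1)t}.$$
All template entries are bounded by $m$, except with exponentially small probability. Theorem 3.1 with $\delta=m^{-A-3}$ proves the first claim. None of the parameters passed to that theorem depends on $B$.

**Observed rates agree with predictions.** Fix an object $S$ in cluster $c$. By equivariance, assume its hidden permutation is the identity. Let $X$ be a probe, and let $Y=2T_c+\sqrt{\sigma^2-4s^2}\,Z'$.

Both $X$ and $Y$ have covariance $\sigma^2I_V$, and their cross-covariance is $s^2I_V$. So $(X,Y)$ has exactly the law used to define the advantage, and
$$Y\mid X\sim N\big(\rho X,\ \sigma^2(1-\rho^2)I_V\big).$$
It follows that
$$\mathbb E\,p_X(y,y)\ge\frac{2+\zeta}m,\qquad \mathbb E\,p_X(y,y')\le\frac2m\quad(y'\ne y). \tag{10}$$

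Define $b_X(y,\alpha)=\mathbb E[r_X(y,\alpha)\mid X]$. For $\alpha=(c,z)$ this equals $p_X(y,z)$. For a label in another cluster it equals $2/m$, by independence and equivariance.

Given $X$, each $2T_{c'}$ is an isotropic Gaussian with variance at most $4s^2$. The fresh noise in $r_X$ has variance $\sigma^2-4s^2\ge3/4$. Lemma B.3 therefore applies conditionally on $X$.

There are at most $2m^{11B}$ triples consisting of a probe, a point and a label. Except with probability $4m^{-2B}$, all of them satisfy
$$e^{-\Delta}b_X(y,\alpha)\le r_X(y,\alpha)\le e^\Delta b_X(y,\alpha). \tag{11}$$

**Some probe refutes each wrong label.** For $\alpha\ne(c,y)$, define
$$E_{y,\alpha}=\{X:\ p_X(y,y)\ge(1+\zeta/4)\,b_X(y,\alpha)\}.$$
By (10), the variable $p_X(y,y)-(1+\zeta/4)b_X(y,\alpha)$ has mean at least $\zeta/(2m)$. It is at most $2$, and it is negative outside $E_{y,\alpha}$. Hence
$$\Pr(E_{y,\alpha})\ge\frac{\zeta}{4m}\ge m^{-2B}.$$

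The correlation between $S$ and a probe is $\sqrt{1+s^2}/(2\sigma)\le1/2$. Write $u(S)=\Pr(E_{y,\alpha}\mid S)$. By reverse hypercontractivity, the probability that all $N$ probes miss this event is
$$\mathbb E(1-u(S))^N\le\frac1N\,\mathbb E\frac1{u(S)}\le\frac{m^{4B}}N\le m^{-4B}.$$
For each $y$, all labels in other clusters give the same event. There are thus at most $m^2$ distinct events. Except with probability $m^{-2B}$, each contains a probe.

**Completing the proof.** Suppose Step I succeeds, and identify the recovered labels with the true ones. Replacing a template by its estimate changes any rate by at most $2m^{-A-3}$, by total variation. This bound is uniform in $X$, so dependence between Step I and the object does not matter.

Estimate each rate with $\lceil m^{2A+7}\rceil$ calls. By Hoeffding's inequality, all sampling errors are at most $m^{-A-3}$, except with probability $m^{-2B}$. Every rate is at least $1/m$, and $\Delta\ge m^{-A}$. Each estimated ratio in (5) is therefore within a factor $e^\Delta$ of its true value.

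By (11), the correct label has score at least $e^{-2\Delta}$. For a wrong label $\alpha$, a probe in $E_{y,\alpha}$ bounds its score by
$$\frac{e^{2\Delta}}{1+\zeta/4}\le e^{-4\Delta},$$
where we used (9). Thus every point receives its correct label. The failure probabilities sum to at most $6m^{-2B}\le m^{-B}$, which proves the second claim.

The final assertion follows from a union bound over objects, with $B$ chosen so that $nm^{-B}\to0$. ∎

## D. Proofs for Section 4

### D.1. Proof of Theorem 4.1

**The matcher.** Draw a uniform permutation and split the source points into pairs. For source points $x,x'$ with targets $y,y'$, keep the assignment if $\langle X_x-X_{x'},Y_y-Y_{y'}\rangle>0$, and swap it otherwise.

The true partner of $x$ is one of its two targets with probability $2/m$. In that case, list the true partner first. The two difference vectors then have coordinatewise correlation $\rho/2$ or $\rho$, where $\rho=s^2/(s^2+\tau^2)\ge s^2/3$.

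Conditioning on the first vector shows that the correct assignment is chosen with probability at least $\mathbb E\,\Phi_0(\rho\|G\|/2)$. Here $\Phi_0$ is the standard normal distribution function and $G\sim N(0,I_d)$. The Paley–Zygmund inequality gives $\Pr(\|G\|^2\ge d/4)\ge3/16$. Hence, for an absolute constant $c_1\in(0,1]$,
$$\operatorname{adv}(f)\ge c_1\min\{1,s^2\sqrt d\}.$$
Take $c_0=c_1^2/4$ and $d=\lceil\zeta^2/(c_1^2s^4)\rceil\le2\zeta^2/(c_1^2s^4)$. Then $\operatorname{adv}(f)\ge\zeta$.

**Impossibility.** Reveal $\pi_2,\dots,\pi_n$ to the estimator, so that the task is to estimate $\pi_1$. Let $\overline S$ be the mean of the aligned objects $2,\dots,n$. The pair $(S_1,\overline S)$ is sufficient for $\pi_1$.

The coordinates of $(\pi_1^{-1}S_1,\overline S)$ are $md$ independent Gaussian pairs. Their correlation $\varrho$ satisfies
$$\frac{\varrho^2}{1-\varrho^2}=\frac{s^4}{s^2+(1+s^2)/(n-1)}\le s^4\min\{n,s^{-2}\}\le\frac{\log m}{2d}.$$

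Let $\mathbb Q$ be the law under which $S_1$ and $\overline S$ are independent with the same marginals. Given $\pi_1$, the log-likelihood ratio against $\mathbb Q$ has mean
$$-\frac{md}2\log(1-\varrho^2)\le\frac{m\log m}4$$
and variance $md\varrho^2\le\frac12m\log m$. It therefore exceeds $\frac13m\log m$ with probability $o(1)$.

Any permutation agrees on at least $m/2$ points with at most $m!/(m/2)!$ permutations. Changing measure to $\mathbb Q$ and averaging over $\pi_1$ bounds the success probability by
$$o(1)+\frac{\exp(\frac13m\log m)}{(m/2)!}=o(1).\qquad∎$$

### D.2. Proof of Proposition 4.2

This is an application of the standard small-set expansion bound. Work in template coordinates and fix a point $x$. If $f(S,S')(x)=x$ and the cycle returns to $x$, then for some $z$,
$$f(S',S'')(x)=z\quad\text{and}\quad f(S'',S)(z)=x.$$

Condition on $S''$. The conditional probabilities of these two events are functions of $S'$ and of $S$, respectively, with values in $[0,1]$. By equivariance, each has mean $1/m$.

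The objects $S$ and $S'$ have correlation $\varrho=s^2/(1+s^2)$. Hypercontractivity bounds the joint probability by $m^{-2/(1+\varrho)}$. Summing over $z$ gives
$$m^{-(1-\varrho)/(1+\varrho)}=m^{-1/(1+2s^2)}.\qquad∎$$
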